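\documentclass[a4paper]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathbb{W}_p}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TV}{\mathsf{TV}}
\DeclareMathOperator{\osc}{osc}

\title{A Short Proof of Wasserstein Contraction for \\
Coordinate Ascent Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Caprio, Corenflos and Power on the
Wasserstein contraction of parallel, random-scan, and sequential coordinate
ascent variational inference. The hypotheses, the neighbourhoods of
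convergence, and the rates are unchanged. We run a linear iteration alongside
the algorithm and check that it stays between the vector of errors and a fixed
vector. This one check replaces the three separate arguments of the original
proof, together with its appeal to the Stein--Rosenberg Theorem. No
Perron--Frobenius theory is needed. The proof also applies on discrete spaces
and extends to arbitrary update orders.
\end{abstract}

\section{Introduction}

Many distributions in Bayesian statistics and statistical physics can be
written down but not integrated against. Mean-field variational inference
replaces such a target $\pi$ on $\X^1\times\dots\times\X^M$ by a product
measure, chosen to make the relative entropy
\[
  \mathrm{KL}(\mu^1\otimes\dots\otimes\mu^M\parallel\pi)
\]
small. The best choice of one factor given the others is explicit, and
coordinate ascent variational inference \citep[CAVI,][]{Blei2017} makes this
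choice repeatedly. One iteration updates all factors at once (parallel CAVI),
one factor drawn uniformly (random-scan CAVI), or each factor in turn
(sequential CAVI).

\citet{Caprio2026} show that all three algorithms converge exponentially fast
near a fixed point, under a smoothness condition on the updates and a
transportation-information inequality at that point. The constants in these
hypotheses form a non-negative matrix $R$, whose spectral radius must be below
one. The rates are then the spectral radii of the Jacobi, mean random-update,
and Gauss--Seidel matrices built from $R$.

\paragraph{Contributions.}
We prove this result, which comprises Theorems 3, 4 and 5 of
\citet{Caprio2026}, by a single argument (Theorem~\ref{thm:main}). The original
proof obtains its neighbourhoods from the Perron--Frobenius Theorem, and then
treats the schemes one at a time. For the sequential scheme it needs a
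dedicated induction to keep the iterates in the neighbourhood, solves an
implicit vector inequality, and invokes the theorem of \citet{Stein1948} to see
that the rate is below one.

We verify instead one invariant, which makes no reference to the order of the
updates. Started from the actual errors, it confines the iterates and gives the
three matrix bounds. Started from the radii of the neighbourhood, it shows that
the three rates are below one. The only result we quote is the spectral radius
formula~\eqref{eq:gelfand}, which the original proof also needs in order to
turn a matrix bound into a rate. For completeness we include the two-block,
data augmentation, and discrete versions (their Theorems 1, 2 and 11).

\paragraph{Related works and comparisons.}
Rates for CAVI were obtained by \citet{Bhattacharya2025} through a generalised
correlation, and by \citet{Arnese2024} and \citet{Lavenant2024} under
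log-concavity; \citet{Pati2026} compares the sequential and parallel schemes in
linear regression. These works have different hypotheses, and the only earlier
proof of Theorem~\ref{thm:main} known to us is the original one. We keep its
first line, inequality~\eqref{eq:basic} below, which consists in writing the
two hypotheses next to each other.

The ingredients of our argument are classical in numerical analysis.
Controlling a nonlinear block iteration through the linear iteration of its
contraction matrix is the method of \citet{Robert1975}, our closest antecedent,
and of \citet{Miellou1975}; both extend \citet{Chazan1969}. Bounding the
Gauss--Seidel matrix by running one sweep on a positive vector goes back at
least to \citet{Sassenfeld1951}, and underlies the weighted maximum norm
analyses of \citet{ElTarazi1982} and \citet{Bertsekas1989}. A weighted norm
adapted to $R$ gives, on its own, only the Jacobi rate for the sequential
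scheme. The series that we use for the weights is standard in the theory of
M-matrices \citep[Chapter 6]{Berman1994}. For linear systems, see also
\citet{Bagnara1995} for a joint treatment of Jacobi and Gauss--Seidel, and
\citet{Frommer2022} for random updates. The same random-update and scan
matrices appear for Glauber dynamics in \citet{Dyer2009}, who construct weights
by perturbing $R$ and applying the Perron--Frobenius Theorem.

We claim none of these devices. Our simplification is to merge the linear
comparison, the confinement to a neighbourhood, and the spectral bound into one
statement, verified by one chain of inequalities.

\paragraph{Outline.}
Section~\ref{sec:cavi} sets out the hypotheses. We treat two blocks in
Section~\ref{sec:two}, prove the main theorem in Section~\ref{sec:multi},
compare the proofs in Section~\ref{sec:compare}, and pass to discrete spaces in
Section~\ref{sec:discrete}. Section~\ref{sec:appl} applies the argument to
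general scans and to Gaussian targets.

\section{Coordinate Ascent Variational Inference}\label{sec:cavi}

Let $\pi=e^{-f}$ be a probability density on a product
$\X^1\times\dots\times\X^M$ of smooth, complete Riemannian manifolds. We
identify a product measure $\mu$ with the list $(\mu^1,\dots,\mu^M)$ of its
factors, and write $\mu^{-i}$ for this list with the $i$th factor removed. The
optimality maps are
\[
  \mu^i_\star[\mu^{-i}](x^i)\propto
  \exp\Bigl(-\int f(x^i,x^{-i})\prod_{j\neq i}\mu^j(\mathrm{d}x^j)\Bigr),
  \qquad i=1,\dots,M.
\]
To \emph{update} a set $S$ of blocks is to replace $\mu^i$ by
$\mu^i_\star[\mu^{-i}]$ simultaneously for all $i\in S$, leaving the other
factors as they are. An iteration $\mu_k\mapsto\mu_{k+1}$ consists of
\begin{itemize}
  \item one update of $\{1,\dots,M\}$, for parallel CAVI;
  \item one update of $\{J\}$, with $J$ uniform on $\{1,\dots,M\}$ and
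  independent of the past, for random-scan CAVI;
  \item successive updates of $\{1\},\dots,\{M\}$, for sequential CAVI.
\end{itemize}
Throughout, $\mu_\star$ is a fixed point:
$\mu^i_\star=\mu^i_\star[\mu^{-i}_\star]$ for all $i$. It need not be the only
one.

\paragraph{Preliminaries.}
Fix $p\geq1$. The factors of $\mu$ and $\mu_\star$ are taken to be absolutely
continuous with finite $p$th moments. We write $\W$ for the Wasserstein-$p$
distance, and
\[
  \I(\nu\parallel\gamma)
  =\int\Bigl|\nabla\log\frac{\mathrm{d}\nu}{\mathrm{d}\gamma}\Bigr|^2
  \,\mathrm{d}\nu
\]
for the relative Fisher information, which is infinite unless $\nu\ll\gamma$.
The errors are collected in the vectors
\[
  w(\mu):=\bigl(\W(\mu^i,\mu^i_\star)\bigr)_{i=1}^M,\qquad W_k:=w(\mu_k).
\]
Coupling the factors independently and applying Minkowski's inequality gives
$\W(\mu,\mu_\star)\leq\sum_i w_i(\mu)$, so it is enough to control $W_k$.

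For vectors, $\preceq$ and $\prec$ mean $\leq$ and $<$ in every coordinate, and
$\mathbf{1}=(1,\dots,1)^\top$. The spectral radius of a square matrix $A$
satisfies, in any matrix norm,
\begin{equation}\label{eq:gelfand}
  \rho(A)=\lim_{k\to\infty}\|A^k\|^{1/k}
\end{equation}
\citep[Corollary 5.6.14]{Horn2013}. As is usual for matrix iterations,
\emph{convergence with rate $r$} means
$\limsup_k(\E\,\W(\mu_k,\mu_\star))^{1/k}\leq r$. Expectations may be dropped
for the deterministic schemes.

The hypotheses of \citet{Caprio2026} involve constants $L_{ij}\geq0$ and
$\lambda_i>0$, and radii $\varepsilon_i\in(0,\infty]$. They require the
following for each $i$.
\begin{itemize}
  \item[(S)] \emph{Fisher-smoothness.} Whenever $w_j(\mu)<\varepsilon_j$ for
  all $j\neq i$, the measure $\mu^i_\star[\mu^{-i}]$ is defined and
  \[
    \I(\mu^i_\star[\mu^{-i}]\parallel\mu^i_\star)^{1/2}
    \leq\sum_{j\neq i}L_{ij}\,w_j(\mu).
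  \]
  \item[(T)] \emph{Transportation-information inequality.} For every
  probability measure $\nu\ll\mu^i_\star$,
  \[
    \lambda_i\,\W(\nu,\mu^i_\star)\leq\I(\nu\parallel\mu^i_\star)^{1/2}.
  \]
\end{itemize}
The \emph{rate matrix} $R$ has entries $R_{ij}=L_{ij}/\lambda_i$ for $i\neq j$,
and $R_{ii}=0$. Taking $\nu=\mu^i_\star[\mu^{-i}]$ in (T) and then applying (S)
gives
\begin{equation}\label{eq:basic}
  \W(\mu^i_\star[\mu^{-i}],\mu^i_\star)\leq(Rw(\mu))_i
  \qquad\text{whenever } w_j(\mu)<\varepsilon_j \text{ for all } j\neq i.
\end{equation}
Here (T) is applicable because the Fisher information is finite by (S). In
particular, the new factor is again absolutely continuous with a finite $p$th
moment. The hypotheses are used only through~\eqref{eq:basic}.

\subsection{Contraction of the two-block algorithm}\label{sec:two}

With two blocks, the sequential algorithm contracts on the whole neighbourhood
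where (S) holds. This is not quite a special case of the general theorem, so we
record it first. The argument is the original one, condensed
through~\eqref{eq:basic}.

\begin{theorem}[{\citealp[Theorem 1]{Caprio2026}}]\label{thm:two}
Let $M=2$, assume \textup{(S)} and \textup{(T)}, and suppose that
$q:=L_{12}L_{21}/(\lambda_1\lambda_2)<1$. If sequential CAVI has
$W_k\prec\varepsilon$ for some $k\geq1$, then $W_{k+1}\preceq qW_k$. Hence
$W_{k+n}\preceq q^nW_k\prec\varepsilon$ for all $n\geq1$.
\end{theorem}

\begin{proof}
Write $W_k=(a_k,b_k)^\top$. Since $k\geq1$, we have
$\mu^2_k=\mu^2_\star[\mu^1_k]$, so~\eqref{eq:basic} gives
$a_{k+1}\leq R_{12}b_k\leq R_{12}R_{21}a_k=qa_k<\varepsilon_1$. We may
therefore use~\eqref{eq:basic} once more, to get
$b_{k+1}\leq R_{21}a_{k+1}\leq R_{21}R_{12}b_k=qb_k$.
\end{proof}

\paragraph{Data augmentation.}
Theorem 2 of \citet{Caprio2026} places no condition on $\X^1$. It assumes (T)
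for $i=2$, and that $F:=\mu^2_\star[\mu^1_\star[\cdot]]$ satisfies
$\I(F(\nu)\parallel\mu^2_\star)^{1/2}\leq L_2\W(\nu,\mu^2_\star)$ on the ball
$\W(\nu,\mu^2_\star)<\varepsilon_2$, with $L_2<\lambda_2$. Its conclusion is
just~\eqref{eq:basic} for the map $F$:
\[
  \W(F(\nu),\mu^2_\star)
  \leq\lambda_2^{-1}\,\I(F(\nu)\parallel\mu^2_\star)^{1/2}
  \leq(L_2/\lambda_2)\,\W(\nu,\mu^2_\star).
\]
Thus the iterates $\mu^2_{k+1}=F(\mu^2_k)$, once in the ball, remain there and
contract by the factor $L_2/\lambda_2$.

\subsection{Contraction of the multi-block algorithms}\label{sec:multi}

Split $R=R_L+R_U$ into its strictly lower and strictly upper triangular parts,
and set
\[
  G:=\begin{cases}
    R & \text{for parallel CAVI},\\[2pt]
    \frac1M R+\frac{M-1}{M}I_M & \text{for random-scan CAVI},\\[2pt]
    (I_M-R_L)^{-1}R_U & \text{for sequential CAVI}.
  \end{cases}
\]
If $\rho(R)<1$, then there are vectors $\delta\succ0$ with
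$R\delta\prec\delta$. Indeed, for any $r\in(\rho(R),1]$, the series
\begin{equation}\label{eq:weights}
  \delta=\sum_{n\geq0}r^{-n}R^n\mathbf{1}\succeq\mathbf{1}
\end{equation}
converges by~\eqref{eq:gelfand}, and
$R\delta=r(\delta-\mathbf{1})\prec r\delta$.

\begin{theorem}[{\citealp[Theorems 3--5]{Caprio2026}}]\label{thm:main}
Assume \textup{(S)}, \textup{(T)}, and $\rho(R)<1$. Take any $\delta\succ0$
with $R\delta\prec\delta$ and any $c>0$ with $c\delta\preceq\varepsilon$, and
let $\B:=\{\mu:w(\mu)\prec c\delta\}$. For each of the three algorithms, if
$\mu_k\in\B$, then $\mu_{k+1}\in\B$ and
\begin{equation}\label{eq:step}
  \E[W_{k+1}\mid\mu_k]\preceq GW_k.
\end{equation}
Moreover, $\rho(G)<1$. From any $\mu_0\in\B$ we have $\E W_k\preceq G^kW_0$ for
all $k$, and the algorithm converges to $\mu_\star$ with rate $\rho(G)$.
\end{theorem}

\begin{proof}
Attach a vector $u\in\mathbb{R}^M$ to the state $\mu$. Whenever a set $S$ of
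blocks is updated, replace $u_i$ by $(Ru)_i$ simultaneously for all $i\in S$.
Suppose that
\begin{equation}\label{eq:invariant}
  \mu\in\B\qquad\text{and}\qquad w(\mu)\preceq u\preceq c\delta.
\end{equation}
Then~\eqref{eq:basic} applies and, since $R$ is non-negative, for every $i$,
\begin{equation}\label{eq:chain}
  \W(\mu^i_\star[\mu^{-i}],\mu^i_\star)
  \;\leq\;(Ru)_i\;\leq\;c(R\delta)_i\;<\;c\delta_i.
\end{equation}
For $i\in S$ the first two terms are the new values of $w_i(\mu)$ and $u_i$,
and for $i\notin S$ nothing changes. So \emph{every update
preserves~\eqref{eq:invariant}, and puts each updated $u_i$ strictly below
$c\delta_i$.}

Let $u'$ be the value of $u$ after one iteration. In the parallel scheme,
$u'=Ru$. In the random scheme, $u'_i$ is $(Ru)_i$ with probability $1/M$, and
$u_i$ otherwise. In the sequential scheme, $u'=R_Lu'+R_Uu$. In each case
$\E u'=Gu$. As $u\succeq0$ implies $u'\succeq0$, the matrix $G$ is
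non-negative.

Start from $(\mu,u)=(\mu_k,W_k)$. After one iteration, \eqref{eq:invariant}
gives $\mu_{k+1}\in\B$ and $W_{k+1}\preceq u'$, whence~\eqref{eq:step}.
Iterating yields $\E W_k\preceq G^kW_0$, and the rate follows
from~\eqref{eq:gelfand}.

Start instead from $(\mu,u)=(\mu_\star,c\delta)$. Each block is updated with
positive probability, so $cG\delta=\E u'\prec c\delta$. Thus
$G\delta\preceq s\delta$ for some $s\in(0,1)$. It follows that
$0\leq(G^k)_{ij}\delta_j\leq(G^k\delta)_i\leq s^k\delta_i$, and so
$\rho(G)\leq s<1$ by~\eqref{eq:gelfand}.
\end{proof}

When every $\varepsilon_i$ is infinite, $c$ can be as large as we like, and the
theorem covers all initialisations.

\begin{remark}[Explicit constants]
Let $r:=\max_i(R\delta)_i/\delta_i<1$. By~\eqref{eq:chain}, an updated $u_i$ is
at most $rc\delta_i$. Hence $G\delta\preceq s\delta$ holds with $s=r$ for the
deterministic schemes, and with $s=1-(1-r)/M$ for the random one. In each case
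$\E W_k\preceq cs^k\delta$ for all $k\geq1$.
\end{remark}

\subsection{On the proof}\label{sec:compare}

After~\eqref{eq:basic}, a proof of Theorem~\ref{thm:main} has four tasks.
Table~\ref{tab:compare} shows how each is carried out.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\textwidth}p{0.45\textwidth}p{0.24\textwidth}}
\hline
Task & \citet{Caprio2026} & Here\\
\hline
Find $\delta$
& An adaptation of the Perron--Frobenius Theorem
& The series~\eqref{eq:weights}\\
Stay in $\B$
& Scheme by scheme, with a separate induction over blocks in the sequential
case
& \eqref{eq:chain}\\
Prove~\eqref{eq:step}
& Scheme by scheme, solving an implicit inequality in the sequential case
& \eqref{eq:chain}, from $u=W_k$\\
Prove $\rho(G)<1$
& The Stein--Rosenberg Theorem in the sequential case
& \eqref{eq:chain}, from $u=c\delta$\\
\hline
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}.}
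\label{tab:compare}
\end{table}

The schemes need no separate estimates because~\eqref{eq:invariant} constrains
each coordinate separately. It therefore survives an update of any set of
blocks, and hence any succession of updates. The scheme enters only when we
recognise the matrix $G$. The Stein--Rosenberg Theorem becomes unnecessary
because the strict inequality in~\eqref{eq:chain}, which keeps the iterates
inside $\B$, also gives $G\delta\prec\delta$.

\subsection{Contraction on discrete spaces}\label{sec:discrete}

Suppose now that the $\X^i$ are discrete. Measure the errors in total
variation, $w_i(\mu):=\TV(\mu^i,\mu^i_\star)$, and write
$\osc(h):=\sup h-\inf h$.

\begin{theorem}[{\citealp[Theorem 11]{Caprio2026}}]
Assume \textup{(S)} and \textup{(T)} with $\TV$ in place of $\W$, and with
$\osc(\log(\mathrm{d}\nu/\mathrm{d}\gamma))$ in place of
$\I(\nu\parallel\gamma)^{1/2}$. If $\rho(R)<1$, then all the conclusions of
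Theorem~\ref{thm:main} hold in total variation.
\end{theorem}

\begin{proof}
The two hypotheses again combine into~\eqref{eq:basic}, which is all that the
proof of Theorem~\ref{thm:main} uses. Independent coupling of the factors gives
$\TV(\mu,\mu_\star)\leq\sum_iw_i(\mu)$.
\end{proof}

\section{Applications to general scans and Gaussian models}\label{sec:appl}

\subsection{General scans}

The invariant~\eqref{eq:invariant} holds for any sequence of updates, including
reshuffled sweeps, updates by colour classes, and choices which depend on the
current state. The nested-sets argument for asynchronous iterations
\citep[Chapter 6]{Bertsekas1989} then supplies a rate. Call a run of
consecutive updates a \emph{round} if it updates every block at least once.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, apply any sequence of updates to
$\mu_0\in\B$. The state $\mu$ never leaves $\B$, and it satisfies
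$w(\mu)\preceq cR^n\delta$ once $n$ successive rounds have been completed.
\end{corollary}

\begin{proof}
Let $v^{(n)}:=cR^n\delta$. Applying $cR^n$ to $R\delta\preceq\delta$ gives
$v^{(n+1)}\preceq v^{(n)}$. Start from $u=v^{(0)}$, so
that~\eqref{eq:invariant} holds at all times. If $u\preceq v^{(n)}$, then an
updated coordinate receives the value $(Ru)_i\leq v^{(n+1)}_i$. Hence
$u\preceq v^{(n)}$ persists, and it improves to $u\preceq v^{(n+1)}$ after one
further round.
\end{proof}

For the sequential scan, $u$ equals $cG^n\delta$ after $n$ sweeps. Thus
$G^n\delta\preceq R^n\delta$, and~\eqref{eq:gelfand} also yields the comparison
$\rho((I_M-R_L)^{-1}R_U)\leq\rho(R)$.

\subsection{Gaussian targets}

The auxiliary vector has a concrete meaning when $\pi=\mathcal{N}(0,Q^{-1})$ on
$\mathbb{R}^M$, with scalar blocks and $Q_{ij}\leq0$ for $i\neq j$. For
$p\leq2$, the hypotheses hold at
$\mu^i_\star=\mathcal{N}(0,Q_{ii}^{-1})$ with $\lambda_i=Q_{ii}$ and
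$L_{ij}=|Q_{ij}|$ \citep[Remark 1]{Caprio2026}. Take
$\mu^i=\mathcal{N}(m_i,Q_{ii}^{-1})$ with $m\succeq0$. Then $w(\mu)=m$, and
completing the square gives
\[
  \mu^i_\star[\mu^{-i}]
  =\mathcal{N}\Bigl(-Q_{ii}^{-1}\sum_{j\neq i}Q_{ij}m_j,\;Q_{ii}^{-1}\Bigr)
  =\mathcal{N}\bigl((Rm)_i,\,Q_{ii}^{-1}\bigr).
\]
If $u$ starts at $m$, it is therefore the vector of means at all times,
and~\eqref{eq:step} is an equality for all three schemes.

\section{Discussion}

The contraction theorems of \citet{Caprio2026} follow from the single
chain~\eqref{eq:chain}, without the spectral theory of non-negative matrices.
Nothing about probability measures is used after~\eqref{eq:basic}, so the proof
carries over to any block iteration whose errors obey such a bound near a fixed
point. For a given model, the substantial work is to establish (S) and (T) with
good constants, and our argument leaves that task as it was.

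\begin{thebibliography}{99}

\bibitem[Arnese and Lacker(2024)]{Arnese2024}
Arnese, M. and Lacker, D. (2024).
Convergence of coordinate ascent variational inference for log-concave measures
via optimal transport. arXiv:2404.08792.

\bibitem[Bagnara(1995)]{Bagnara1995}
Bagnara, R. (1995).
A unified proof for the convergence of Jacobi and Gauss--Seidel methods.
\emph{SIAM Review} 37, 93--97.

\bibitem[Berman and Plemmons(1994)]{Berman1994}
Berman, A. and Plemmons, R. J. (1994).
\emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM.

\bibitem[Bertsekas and Tsitsiklis(1989)]{Bertsekas1989}
Bertsekas, D. P. and Tsitsiklis, J. N. (1989).
\emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall.

\bibitem[Bhattacharya et~al.(2025)]{Bhattacharya2025}
Bhattacharya, A., Pati, D. and Yang, Y. (2025).
On the convergence of coordinate ascent variational inference.
\emph{Annals of Statistics} 53. arXiv:2306.01122.

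\bibitem[Blei et~al.(2017)]{Blei2017}
Blei, D. M., Kucukelbir, A. and McAuliffe, J. D. (2017).
Variational inference: a review for statisticians.
\emph{Journal of the American Statistical Association} 112, 859--877.

\bibitem[Caprio et~al.(2026)]{Caprio2026}
Caprio, R., Corenflos, A. and Power, S. (2026).
Wasserstein contraction of coordinate ascent variational inference.
arXiv:2605.30253.

\bibitem[Chazan and Miranker(1969)]{Chazan1969}
Chazan, D. and Miranker, W. (1969).
Chaotic relaxation.
\emph{Linear Algebra and its Applications} 2, 199--222.

\bibitem[Dyer et~al.(2009)]{Dyer2009}
Dyer, M., Goldberg, L. A. and Jerrum, M. (2009).
Matrix norms and rapid mixing for spin systems.
\emph{Annals of Applied Probability} 19, 71--107.

\bibitem[El~Tarazi(1982)]{ElTarazi1982}
El Tarazi, M. N. (1982).
Some convergence results for asynchronous algorithms.
\emph{Numerische Mathematik} 39, 325--340.

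\bibitem[Frommer and Szyld(2022)]{Frommer2022}
Frommer, A. and Szyld, D. B. (2022).
On the convergence of randomized and greedy relaxation schemes for solving
nonsingular linear systems of equations. arXiv:2209.03757.

\bibitem[Horn and Johnson(2013)]{Horn2013}
Horn, R. A. and Johnson, C. R. (2013).
\emph{Matrix Analysis}, 2nd edition. Cambridge University Press.

\bibitem[Lavenant and Zanella(2024)]{Lavenant2024}
Lavenant, H. and Zanella, G. (2024).
Convergence rate of random scan coordinate ascent variational inference under
log-concavity. arXiv:2406.07292.

\bibitem[Miellou(1975)]{Miellou1975}
Miellou, J.-C. (1975).
Algorithmes de relaxation chaotique \`a retards.
\emph{RAIRO Analyse Num\'erique} 9(R1), 55--82.

\bibitem[Pati(2026)]{Pati2026}
Pati, D. (2026).
Stability of sequential and parallel coordinate ascent variational inference.
arXiv:2603.20929.

\bibitem[Robert et~al.(1975)]{Robert1975}
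Robert, F., Charnay, M. and Musy, F. (1975).
It\'erations chaotiques s\'erie-parall\`ele pour des \'equations
non-lin\'eaires de point fixe.
\emph{Aplikace Matematiky} 20, 1--38.

\bibitem[Sassenfeld(1951)]{Sassenfeld1951}
Sassenfeld, H. (1951).
Ein hinreichendes Konvergenzkriterium und eine Fehlerabsch\"atzung f\"ur die
Iteration in Einzelschritten bei linearen Gleichungen.
\emph{Zeitschrift f\"ur Angewandte Mathematik und Mechanik} 31, 92--94.

\bibitem[Stein and Rosenberg(1948)]{Stein1948}
Stein, P. and Rosenberg, R. L. (1948).
On the solution of linear simultaneous equations by iteration.
\emph{Journal of the London Mathematical Society} 23, 111--118.

\end{thebibliography}

\end{document}
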